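\documentclass[12pt,twoside,reqno]{amsart}
\usepackage{mathptmx,amsmath,amssymb,amsfonts,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fd}{\widehat{\partial}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Exact Directional Subdifferentials of the Value Function]
{Exact Directional Subdifferentials of the Value Function for Almost Every Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a nonconvex program, Lagrange multipliers generally give only upper estimates for the subdifferentials of the value function. We prove that, for a fixed constraint system and a fixed parameter, the exact formulas of convex programming hold for almost every linear perturbation of the objective. Every multiplier then yields a Fr\'echet subgradient, with no constraint qualification. Under metric subregularity, the limiting subdifferential equals the multiplier set, and the directional limiting subdifferentials are its exposed faces. The spaces may be infinite-dimensional, the constraint set may be any closed convex set, and the nonconvexity is controlled by a compact operator. No flatness, multiplier uniqueness or second-order sufficiency is assumed. In the Lipschitzian case, a random linear cost makes the expected value function Clarke regular at every parameter. Among separable parameter spaces, the theorem holds exactly in the Asplund ones. Counterexamples also show that the compactness and smoothness assumptions cannot be dropped.
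\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the family of problems
\begin{equation}\label{eq:problem}
\min_{y\in Y}\ f(x,y)-\ip{a}{y}\quad\text{s.t.}\quad P(x,y)\in\Lambda,
\end{equation}
where $X,Y,Z$ are Banach spaces, $f:X\times Y\to\R$ is locally Lipschitzian, $P:X\times Y\to Z$ is continuously differentiable, and $\Lambda\subset Z$ is closed and convex. We call $x\in X$ the \emph{parameter} and $a\in Y^*$ the \emph{tilt}. The feasible set, optimal value and solution set are denoted by $\Gamma(x)$, $V_a(x)$ and $S_a(x)$. The tilt does not affect $\Gamma$. For $y\in\Gamma(x)$, the multipliers determine the set
\[
M_a(x,y):=\{x^*\in X^*\mid (x^*,a)\in\partial f(x,y)+\nabla P(x,y)^*N(P(x,y);\Lambda)\}.
\]
For smooth $f$, it consists of the $x$-derivatives of the Lagrangian at all Lagrange multipliers.

In a qualified convex program, $\partial V_a(x)=M_a(x,y)$ at any solution $y$, and the directional derivative of $V_a$ is the support function of this set. Without convexity both statements fail, even for quadratic data under the Mangasarian--Fromovitz condition. The classical theory \cite{GT,GD} confines the difference quotients between a minimum and a maximum over the multipliers; see \cite{BS,BYder} for extensions. Exact formulas are known under additional hypotheses. These include uniqueness of the multiplier \cite{GD}, the constant rank condition \cite{Janin}, stability of exact or approximate solutions (\cite[Section~4.3]{BS}, \cite{MNY}; see also \cite{HLM}), and strong variational sufficiency at every multiplier \cite{BR}.

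The directional subdifferentials of Ginchev and Mordukhovich \cite{GM} and Gfrerer \cite{Gf} describe the response to perturbations along one direction. For value functions they have been estimated from above in \cite{LWY,BGO,BYbil,BYsub}. Mao and Ye \cite{MY} recently took up the problem in Asplund spaces. Their estimates assume that solutions can be selected in a norm compact set and that the problem is \emph{directionally $V$-flat}. The latter means that, along $\bar x+t_ku_k$, there are $o(t_k)$-optimal points $y_k$ for which $(y_k-\bar y)/t_k$ converges in norm. This is a hypothesis on the perturbed problems whose behavior is being studied. It raises the question of how often directional formulas hold without such a hypothesis, and whether they can be equalities.

We answer this question when the nonconvexity in \eqref{eq:problem} is controlled by a compact operator. This class includes semilinear control problems with a Tikhonov term and pointwise state constraints. For $\dim Y<\infty$, it includes all superlinearly coercive problems with weakly convex $f$ and $P\in C^{1,1}$. Fix any parameter $\bar x$ with $\Gamma(\bar x)\ne\emptyset$. Our main result, Theorem~\ref{thm:main}, states that for almost every tilt there is a unique solution $\bar y$ and, for all directions $u$,
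\begin{equation}\label{eq:intro}
\fd V_a(\bar x)=\partial V_a(\bar x)=M_a(\bar x,\bar y),\qquad
\partial V_a(\bar x;u)=\operatorname*{argmax}_{x^*\in M_a(\bar x,\bar y)}\ip{x^*}{u}.
\end{equation}
The only qualification condition is metric subregularity in the pair $(x,y)$, which is automatic for full right-hand side perturbations. The inclusion $M_a\subset\fd V_a$ needs no qualification condition, and it has a version for arbitrary lower semicontinuous data (Theorem~\ref{thm:comparison}). Since $\bar x$ is arbitrary, integration over the tilt gives exact formulas for the expected value function at \emph{every} parameter (Corollary~\ref{cor:mean}).

Classical genericity theorems, such as \cite{SR} and \cite[Section~5]{DIL}, perturb the constraints together with the objective. This removes the degeneracy that makes the value function nonsmooth. Results for tilts alone, such as \cite{DL} and \cite[Section~4]{DIL}, describe the minimizers of a single function on $\R^n$. In \eqref{eq:intro} the degenerate constraints are retained, so the multiplier set may be large or unbounded and $V_a$ may be discontinuous. Nor does \eqref{eq:intro} follow from generic validity of flatness or of second-order sufficiency. In Example~\ref{ex:flat}, $V$-flatness fails almost surely. In Example~\ref{ex:rough}, strong variational sufficiency and Lipschitzian stability of solutions fail for almost every tilt in a half-plane. To our knowledge, the theorem is new even in finite dimensions.

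The proof uses Minty's parametrization of monotone graphs \cite{Minty} and differentiation of the resulting Lipschitzian maps, an idea that goes back to Mignot \cite{Mignot}. The new step is to compare a feasible point of the perturbed problem with a stationary point of the \emph{unperturbed} problem for a \emph{different} tilt. A density argument lets us choose that tilt so that the negative curvature term changes sign while the multiplier hardly changes.

Section~2 collects the tools. Section~3 contains the main results. Section~4 shows that the hypotheses are needed and compares the theorem with known sufficient conditions.

\section*{Notation}
Unless stated otherwise, $X$ is a separable Asplund space (equivalently, $X^*$ is separable), $Y$ is separable and reflexive, and $Z$ is any Banach space. We write $w=(x,y)$ for points of $X\times Y$ and $|\cdot|$ for the Euclidean norm. The symbol $N(\cdot;\Lambda)$ denotes the normal cone of convex analysis, $\delta_\Lambda$ the indicator function, and $\sigma_M(u):=\sup_{x^*\in M}\ip{x^*}{u}$ the support function. A \emph{compact operator on $Y$} is a compact linear map from $Y$ into some Banach space. For a function $\psi$ on $X\times Y$ we put $\psi_a(x,y):=\psi(x,y)-\ip{a}{y}$.

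\section{Preliminaries}

This section fixes the subdifferentials and the notion of negligible set, and records the multiplier calculus for \eqref{eq:problem}. Background can be found in \cite{Clarke,Mord}.

\subsection{Subdifferentials and directional subdifferentials}

Let $\varphi:X\to\R\cup\{\infty\}$ be lower semicontinuous and finite at $\bar x$. The \emph{Fr\'echet subdifferential} $\fd\varphi(\bar x)$ consists of the $x^*$ with
$\varphi(x)\ge\varphi(\bar x)+\ip{x^*}{x-\bar x}-o(\|x-\bar x\|)$.

\begin{definition}
The \emph{limiting subdifferential in the direction $u$}, denoted by $\partial\varphi(\bar x;u)$, is the set of weak$^*$ limits of sequences $x_k^*\in\fd\varphi(x_k)$, where $x_k=\bar x+t_ku_k$, $t_k\downarrow0$, $u_k\to u$ and $\varphi(x_k)\to\varphi(\bar x)$. The \emph{limiting subdifferential} is $\partial\varphi(\bar x):=\partial\varphi(\bar x;0)$. Taking $u=0$ and limits of $\tau_kx_k^*$ with $\tau_k\downarrow0$ gives the \emph{singular subdifferential} $\partial^\infty\varphi(\bar x)$.
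\end{definition}

If $\varphi$ is Lipschitzian near $\bar x$, its Clarke subdifferential $\partial^c\varphi(\bar x)$ is the weak$^*$ closed convex hull of the nonempty set $\partial\varphi(\bar x)$ \cite[Theorem~3.57]{Mord}. It is \emph{Clarke regular} at $\bar x$ if its directional derivative $\varphi'(\bar x;\cdot)$ exists and is the support function of $\partial^c\varphi(\bar x)$.

We say that $\varphi$ has the \emph{epi-derivative} $h$ at $\bar x$ if, for every $u$ and every $t_k\downarrow0$, the quotients $(\varphi(\bar x+t_ku_k)-\varphi(\bar x))/t_k$ have lower limit at least $h(u)$ for all sequences $u_k\to u$, and converge to $h(u)$ for some such sequence. For Lipschitzian functions this is the Hadamard directional derivative.

\begin{proposition}\label{prop:face}
Let $x^*\in\fd\varphi(\bar x)$. If $(\varphi(\bar x+t_ku_k)-\varphi(\bar x))/t_k\to\ip{x^*}{u}$ for some $t_k\downarrow0$ and $u_k\to u$, then $x^*\in\partial\varphi(\bar x;u)$.
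\end{proposition}

\begin{proof}
Put $W(x):=\varphi(x)-\varphi(\bar x)-\ip{x^*}{x-\bar x}$, and let $B_k$ be the closed ball of radius $(\|u\|+1)t_k$ about $\bar x$. There are positive $\varepsilon_k\to0$ such that, for large $k$, $W\ge-\varepsilon_kt_k$ on $B_k$ and $W(\bar x+t_ku_k)<\varepsilon_kt_k$. The subdifferential variational principle \cite[Theorem~2.28]{Mord} gives $x_k$ and $\xi_k\in\fd(W+\delta_{B_k})(x_k)$ with
\[
\|x_k-\bar x-t_ku_k\|\le\sqrt{\varepsilon_k}\,t_k,\qquad |W(x_k)|\le2\varepsilon_kt_k,\qquad\|\xi_k\|\le2\sqrt{\varepsilon_k}.
\]
For large $k$ the point $x_k$ is interior to $B_k$. Hence $x^*+\xi_k\in\fd\varphi(x_k)$, and the claim follows.
\end{proof}

\subsection{Negligible sets of tilts}

\begin{definition}
A property holds for \emph{almost every} $a\in Y^*$ if the set where it fails has outer measure zero for every nondegenerate Gaussian measure on $Y^*$.
\end{definition}

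For $\dim Y<\infty$ this means Lebesgue almost everywhere. In general such a property holds on a dense set. A continuous convex function on $Y^*$ is G\^ateaux differentiable almost everywhere \cite[Chapter~6]{BL}.

Let $\gamma$ be a nondegenerate Gaussian measure on $Y^*$. Its Cameron--Martin space is dense, and translations by its elements preserve $\gamma$-null sets \cite[Sections~2.4 and~3.6]{Bog}. Choose a sequence $(e_i)$ in that space with dense linear span in $Y^*$, and define
\begin{equation}\label{eq:K}
K_n:Y\to\R^n,\qquad K_ny:=(\ip{e_1}{y},\dots,\ip{e_n}{y}).
\end{equation}

\begin{proposition}\label{prop:K}
\begin{enumerate}[\rm(i)]
\item If $T$ is a compact operator on $Y$ and $c>0$, then for all large $n$ we have $\|Ty\|^2\le c\|y\|^2+n|K_ny|^2$ on $Y$.
\item Let $E\subset Y^*$ be the projection of a Borel subset of $Y\times Y^*$. If, for some $n$, the set $\{\eta\in\R^n\mid a+K_n^*\eta\in E\}$ is Lebesgue null for every $a$, then $\gamma(E)=0$.
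\end{enumerate}
\end{proposition}

\begin{proof}
(i) Otherwise there are unit vectors $y_n$, for infinitely many $n$, with $\|Ty_n\|^2>c+n|K_ny_n|^2$. Then $\ip{e_i}{y_n}\to0$ for each $i$. So $y_n\to0$ weakly and $Ty_n\to0$, a contradiction.

(ii) The set $E$ is analytic, hence $\gamma$-measurable \cite[Theorem~21.10]{Kech}. For compact $E'\subset E$, Fubini's theorem gives $\int\gamma(E'-K_n^*\eta)\,d\eta=0$. Thus $\gamma(E'-K_n^*\eta)=0$ for some $\eta$, and so $\gamma(E')=0$. Inner regularity completes the proof.
\end{proof}

\subsection{Calculus of multipliers}

We use the following assumptions on \eqref{eq:problem}.
\begin{itemize}
\item[(A1)] For each bounded subset of $X\times Y$ there are $c,C>0$ and a compact operator $T$ on $Y$ such that, with $\omega(x,y):=C\|x\|^2+\|Ty\|^2$,
\begin{align*}
f(w')-f(w)-\ip{w^*}{w'-w}&\ge c\|y'-y\|^2-\omega(w'-w),\\
\|P(w')-P(w)-\nabla P(w)(w'-w)\|&\le\omega(w'-w)
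\end{align*}
for all $w,w'$ in that subset and all $w^*\in\partial f(w)$.
\item[(A2)] $f(x,y)/\|y\|\to\infty$ as $\|y\|\to\infty$ with $y\in\Gamma(x)$, uniformly for bounded $x$.
\end{itemize}

Assumption (A1) is a nonsmooth analogue of the requirement that the Hessian of the Lagrangian be a Legendre form \cite[Section~3.3]{BS}. It imposes no smallness on $T$, so it is not a second-order sufficient condition. If $\dim Y<\infty$, it holds whenever $f$ is weakly convex and $\nabla P$ is Lipschitzian on bounded sets.

The first inequality in (A1) extends to the weak$^*$ closed convex hull of $\partial f(w)$. Hence $\fd f=\partial f=\partial^cf$. In particular, $\partial f$ is locally bounded, has convex weak$^*$ compact values, and has a norm-to-weak$^*$ closed graph.

\begin{definition}
The constraint system is \emph{metrically subregular} at $\bar w\in P^{-1}(\Lambda)$ if there is $\kappa_0>0$ with $\dist(w,P^{-1}(\Lambda))\le\kappa_0\dist(P(w),\Lambda)$ for all $w$ near $\bar w$.
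\end{definition}

This property follows from Robinson's constraint qualification. It also holds whenever $X=Z$ and $P(x,y)=P_0(y)+x$. Put
\[
\psi:=f+\delta_\Lambda\circ P,\qquad A(w):=\partial f(w)+\nabla P(w)^*N(P(w);\Lambda).
\]
We call $\lambda\in N(P(w);\Lambda)$ a \emph{multiplier for} $w^*\in A(w)$ if $w^*-\nabla P(w)^*\lambda\in\partial f(w)$.

\begin{proposition}\label{prop:calculus}
Assume {\rm(A1)}.
\begin{enumerate}[\rm(i)]
\item Let $w,w'$ lie in a bounded set with the data $c,\omega$ of {\rm(A1)}. If $P(w)\in\Lambda$ and $\lambda$ is a multiplier for $w^*\in A(w)$, then
\begin{equation}\label{eq:lagr}
\psi(w')\ge\psi(w)+\ip{w^*}{w'-w}+c\|y'-y\|^2-(1+\|\lambda\|)\,\omega(w'-w).
\end{equation}
\end{enumerate}
Suppose also that the constraint system is metrically subregular at $\bar w$.
\begin{enumerate}[\rm(i)]
\setcounter{enumi}{1}
\item There is $\kappa_1>0$ such that, for feasible $w$ near $\bar w$, every $w^*\in\fd\psi(w)$ belongs to $A(w)$ and has a multiplier with $\|\lambda\|\le\kappa_1(1+\|w^*\|)$.
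\item The set $A(\bar w)$ is convex and weak$^*$ closed. For all $d\in X\times Y$ and $t_k\downarrow0$ there are $d_k\to d$ with
$\limsup_k(\psi(\bar w+t_kd_k)-\psi(\bar w))/t_k\le\sigma_{A(\bar w)}(d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We may assume $P(w')\in\Lambda$. Then $\ip{\lambda}{P(w')-P(w)}\le0$, so $\ip{\lambda}{\nabla P(w)(w'-w)}\le\|\lambda\|\omega(w'-w)$. Combine this with the first inequality in (A1).

(ii) Let $\ell$ be a Lipschitz constant of $f$ near $\bar w$, and put $R:=\kappa_0(\ell+\|w^*\|+1)$. For $0<\varepsilon<1$, the point $w$ locally minimizes $f-w^*+\varepsilon\|\cdot-w\|$ on $P^{-1}(\Lambda)$. By exact penalization \cite[Proposition~2.4.3]{Clarke} and subregularity, it is an unconstrained local minimizer after $R\dist(P(\cdot),\Lambda)$ is added. Clarke's sum and chain rules \cite[Section~2.3]{Clarke} place $w^*$ within distance $\varepsilon$ of
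\[
\partial f(w)+\nabla P(w)^*\{\lambda\in N(P(w);\Lambda)\mid\|\lambda\|\le R\}.
\]
This set is weak$^*$ compact, so it contains $w^*$.

(iii) By (i), $A(\bar w)\subset\fd\psi(\bar w)$. The bound in (ii) then shows that the convex set $A(\bar w)$ meets every closed ball in a weak$^*$ compact set. It is therefore weak$^*$ closed, by the Krein--\v Smulian theorem.

For the last claim we may assume $\sigma_{A(\bar w)}(d)<\infty$. Then $\nabla P(\bar w)d$ lies in the polar of $N(P(\bar w);\Lambda)$, which is the tangent cone, and $\sigma_{A(\bar w)}(d)$ equals the Clarke derivative $f^\circ(\bar w;d)$. As $\Lambda$ is convex, $\dist(P(\bar w+t_kd),\Lambda)=o(t_k)$. Subregularity provides $d_k\to d$ with $\bar w+t_kd_k$ feasible for large $k$, and these have the required property.
\end{proof}

\section{Subdifferentials of the Value Function}

We first show that solutions converge in norm. We then prove a comparison theorem for arbitrary lower semicontinuous functions and deduce the exact formulas from it.

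\subsection{Lower Semicontinuity and Convergence of Solutions}

\begin{proposition}\label{prop:cont}
Assume {\rm(A1)} and {\rm(A2)}, and let $\Gamma(\bar x)\ne\emptyset$.
\begin{enumerate}[\rm(i)]
\item Each $V_a$ is lower semicontinuous, and $S_a(x)\ne\emptyset$ whenever $\Gamma(x)\ne\emptyset$.
\item If $S_a(\bar x)=\{\bar y\}$, $x_k\to\bar x$ and $\limsup_k\psi_a(x_k,y_k)\le V_a(\bar x)$, then $y_k\to\bar y$ in norm.
\item The set $S_a(\bar x)$ is a singleton for almost every $a$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x_k\to x$, and let $\psi_a(x_k,y_k)$ be bounded above. By (A2) and reflexivity, $y_k\to y$ weakly along a subsequence. There $\omega(x_k-x,y_k-y)\to0$. By (A1), $P(x_k,y_k)\to P(x,y)$ weakly, so $y\in\Gamma(x)$, and
\[
\liminf_k\big[\psi_a(x_k,y_k)-c\|y_k-y\|^2\big]\ge\psi_a(x,y).
\]
This proves (i) and (ii). The function $a\mapsto-V_a(\bar x)$ is finite, convex and lower semicontinuous, hence continuous. Every element of $S_a(\bar x)$ is a subgradient of it at $a$. So (iii) follows from G\^ateaux differentiability almost everywhere.
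\end{proof}

\subsection{A Comparison Theorem for Almost Every Tilt}

In this subsection $\psi:X\times Y\to\R\cup\{\infty\}$ is an \emph{arbitrary} lower semicontinuous function.

\begin{definition}\label{def:leg}
Let $\psi(\bar x,\bar y)<\infty$. We call $x^*\in X^*$ a \emph{Legendre multiplier}, and write $x^*\in\mathcal L_a(\bar x,\bar y)$, if there is $c_0>0$ with the following property. For each $\varepsilon>0$ there is a compact operator $T_0$ on $Y$ such that, for all $(x,y)$ near $(\bar x,\bar y)$,
\begin{equation}\label{eq:leg}
\begin{split}
\psi_a(x,y)\ge{}&\psi_a(\bar x,\bar y)+\ip{x^*}{x-\bar x}-\varepsilon\|x-\bar x\|\\
&+c_0\|y-\bar y\|^2-\|T_0(y-\bar y)\|^2.
\end{split}
\end{equation}
\end{definition}

If $\dim Y<\infty$, this holds whenever $(x^*,a)$ is a proximal subgradient of $\psi$ at $(\bar x,\bar y)$. For problem \eqref{eq:problem} under (A1), inequality \eqref{eq:lagr} gives
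\begin{equation}\label{eq:ML}
M_a(\bar x,\bar y)\subset\mathcal L_a(\bar x,\bar y).
\end{equation}
It is the last term of \eqref{eq:leg} that can prevent $x^*$ from being a subgradient of the value function. Indeed, a displacement of $y$ of order $\|x-\bar x\|^{1/2}$ makes this term of first order. For almost every tilt, its sign can be reversed by changing the point of comparison.

\begin{theorem}[Comparison Theorem]\label{thm:comparison}
Fix $\bar x\in X$. For almost every $a\in Y^*$, the following hold for every $\bar y$ and every $x^*\in\mathcal L_a(\bar x,\bar y)$.
\begin{enumerate}[\rm(i)]
\item There is $c>0$ with the following property. For every $\varepsilon>0$ and every compact operator $T$ on $Y$, there are $\kappa>0$ and a map $\pi$ from a neighborhood of $\bar y$ into $Y$, continuous at $\bar y$ with $\pi(\bar y)=\bar y$, such that
\begin{equation}\label{eq:comp}
\begin{split}
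\psi_a(x,y)\ge{}&\psi_a(\bar x,\pi(y))+\ip{x^*}{x-\bar x}-\varepsilon\|x-\bar x\|\\
&+c\|y-\pi(y)\|^2+\|T(y-\pi(y))\|^2+\kappa\|\pi(y)-\bar y\|^2
\end{split}
\end{equation}
for all $(x,y)$ near $(\bar x,\bar y)$.
\item If $\bar y$ is a local minimizer of $\psi_a(\bar x,\cdot)$, there is $c'>0$ such that, for every $\varepsilon>0$ and all $(x,y)$ near $(\bar x,\bar y)$,
\begin{equation}\label{eq:growth}
\psi_a(x,y)\ge\psi_a(\bar x,\bar y)+\ip{x^*}{x-\bar x}-\varepsilon\|x-\bar x\|+c'\|y-\bar y\|^2.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\bar x=0$. Fix a nondegenerate Gaussian measure $\gamma$ and the operators \eqref{eq:K}. We construct a $\gamma$-null set outside which (i) and (ii) hold.

\emph{Step 1: a countable family of graphs.} Let $n\in\mathbb N$, and let $c,\varepsilon,\rho$ be positive rationals. Let $q$ belong to a fixed countable dense subset of $X^*$. Let $D\subset Y$ be a closed ball with rational radius and center in a fixed countable dense set. Write $K:=K_n$. Define $G$ as the set of $(y,a)\in D\times Y^*$ such that $\psi(0,y)<\infty$ and
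\begin{equation}\label{eq:G}
\psi_a(x,\tilde y)\ge\psi_a(0,y)+\ip{q}{x}-\tfrac{\varepsilon}{2}\|x\|+2c\|\tilde y-y\|^2-n|K(\tilde y-y)|^2
\end{equation}
whenever $\|x\|\le\rho$ and $\tilde y\in D$. There are countably many such sets. Each is closed, since $\psi$ is lower semicontinuous.

Fix one of them. For $(y,a),(y',a')\in G$, adding two instances of \eqref{eq:G} with $x=0$ gives
\begin{equation}\label{eq:mono}
4c\|y'-y\|^2\le\ip{a'-a}{y'-y}+2n|K(y'-y)|^2.
\end{equation}
Suppose $a'=a+K^*\eta$ with $\eta\in\R^n$, and put
\begin{equation}\label{eq:beta}
\beta:=K(y'-y)+\frac{\eta}{2n}.
\end{equation}
Then the right side of \eqref{eq:mono} equals $2n\ip{\beta}{K(y'-y)}$. Hence there is a constant $\ell$, depending only on $c$ and $n$, with
\begin{equation}\label{eq:lip}
\|y'-y\|+|\eta|\le\ell|\beta|.
\end{equation}

Given $(y,a)\in G$ and $m\in\mathbb N$, call $(y',\eta)$ \emph{$m$-admissible} if $(y',a+K^*\eta)\in G$ and $|\beta|\le m|\eta|$. The pair $(y,0)$ is always $m$-admissible. For $z\in\R^n$ put
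\[
d_m(y,a;z):=\inf\{|z-\beta|\ :\ (y',\eta)\text{ is $m$-admissible}\}.
\]
Call $(y,a)$ \emph{good} if, for some $m$, we have $d_m(y,a;z)=o(|z|)$ as $z\to0$. Let $E_G$ be the projection onto $Y^*$ of the set of points of $G$ that are not good.

\emph{Step 2: the good points form a Borel set.} The function $d_m$ is $1$-Lipschitzian in $z$. We claim that it is lower semicontinuous in $(y,a)\in G$. Let $(y_k,a_k)\to(y,a)$, and choose $m$-admissible pairs $(y_k',\eta_k)$ for $(y_k,a_k)$ with
\[
|z-\beta_k|\le d_m(y_k,a_k;z)+1/k\le|z|+1.
\]
By \eqref{eq:lip}, we may pass to a subsequence that realizes the lower limit of $d_m(y_k,a_k;z)$ and along which $\eta_k$ and $Ky_k'$ converge. Apply \eqref{eq:mono} to the points $(y_k',a_k+K^*\eta_k)$. Since $D$ is bounded, $(y_k')$ is a Cauchy sequence. As $G$ is closed, the limit of $(y_k',\eta_k)$ is $m$-admissible for $(y,a)$. This proves the claim. The set of good points is therefore the Borel set
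\[
\bigcup_m\bigcap_j\bigcup_l\ \bigcap_{z\in\mathbb Q^n,\ |z|<1/l}\{(y,a)\in G\mid d_m(y,a;z)\le|z|/j\}.
\]

\emph{Step 3: $\gamma(E_G)=0$.} Fix $a_0\in Y^*$, and consider the closed set
\[
F:=\{(y,\eta)\in Y\times\R^n\mid(y,a_0+K^*\eta)\in G\}.
\]
By \eqref{eq:lip}, the map $(y,\eta)\mapsto Ky+\eta/(2n)$ is a bijection of $F$ onto a closed set $B\subset\R^n$, and its inverse is Lipschitzian. Extend the second component of the inverse to a Lipschitzian map $H:\R^n\to\R^n$.

Let $B_0$ consist of the points of $B$ that are not Lebesgue density points of $B$, or at which $H$ is not differentiable, or at which $\nabla H$ is singular. By the theorems of Lebesgue and Rademacher and the area formula \cite{EG}, the set $H(B_0)$ is Lebesgue null.

Let $(y,\bar\eta)\in F$ with $\bar\eta\notin H(B_0)$, and let $\bar b\in B\setminus B_0$ be its image. There is $m$ with $|b-\bar b|\le m|H(b)-H(\bar b)|$ for all $b$ near $\bar b$. Moreover, $\dist(\bar b+z,B)=o(|z|)$, because $\bar b$ is a density point. Take $b\in B$ nearest to $\bar b+z$, and let $(y',H(b))\in F$ be its preimage. For small $z$, the pair $(y',H(b)-\bar\eta)$ is $m$-admissible for $(y,a_0+K^*\bar\eta)$, with $\beta=b-\bar b$. So $(y,a_0+K^*\bar\eta)$ is good.

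We have shown that $\{\eta\mid a_0+K^*\eta\in E_G\}\subset H(B_0)$. Proposition~\ref{prop:K}(ii) gives $\gamma(E_G)=0$.

\emph{Step 4: proof of {\rm(i)}.} Let $a$ lie outside all the sets $E_G$, and let $x^*\in\mathcal L_a(0,\bar y)$ with constant $c_0$. Fix a rational $c\in(0,c_0/3]$. Let $T$ and $\varepsilon$ be given; we may assume $\varepsilon$ rational. Take $T_0$ from Definition~\ref{def:leg} for $\varepsilon/4$, and take $q$ with $\|q-x^*\|\le\varepsilon/4$. By Proposition~\ref{prop:K}(i), applied to $T_0$ and $2T$, there is $n$ such that $K=K_n$ satisfies
\begin{equation}\label{eq:ehrling}
\|T_0v\|^2\le c\|v\|^2+n|Kv|^2,\qquad\|Tv\|^2\le c\|v\|^2+\tfrac n4|Kv|^2\qquad(v\in Y).
\end{equation}
For small $\rho$ and a small ball $D$ with $\bar y$ in its interior, \eqref{eq:leg} shows that $(\bar y,a)$ belongs to the corresponding set $G$. It is thus a good point of $G$, with some integer $m$.

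For $y$ near $\bar y$, put $z:=K(y-\bar y)$. Choose a pair $(y',\eta)$ that is $m$-admissible for $(\bar y,a)$ and for which $e:=z-\beta$ is $o(|z|)$; for $z=0$ take $(\bar y,0)$. Set $\pi(y):=y'$. As $y\to\bar y$, we have $\beta\to0$ and $|e|=o(|\beta|)$. By \eqref{eq:lip}, $\|y'-\bar y\|\le\ell|\beta|\to0$.

Apply \eqref{eq:G} at the point $(y',a+K^*\eta)\in G$, with $\tilde y=y$. Writing $d:=K(y-y')$, we obtain
\begin{equation}\label{eq:shift}
\psi_a(x,y)\ge\psi_a(0,y')+\ip{x^*}{x}-\varepsilon\|x\|+2c\|y-y'\|^2+\ip{\eta}{d}-n|d|^2.
\end{equation}
By \eqref{eq:beta}, $d=e+\eta/(2n)$. Consequently,
\[
\ip{\eta}{d}-n|d|^2=\frac{|\eta|^2}{4n}-n|e|^2,\qquad
\frac n4|d|^2\le\frac{|\eta|^2}{8n}+\frac n2|e|^2.
\]
Since $|\eta|\ge|\beta|/m$ and $|e|=o(|\beta|)$, for $y$ near $\bar y$ we get
\[
\ip{\eta}{d}-n|d|^2\ge\frac n4|d|^2+\frac{|\eta|^2}{8n}-\frac{3n}{2}|e|^2
\ge\frac n4|d|^2+\frac{\|y'-\bar y\|^2}{16nm^2\ell^2}.
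\]
Insert this into \eqref{eq:shift} and use the second inequality in \eqref{eq:ehrling}. This gives \eqref{eq:comp}.

\emph{Step 5: proof of {\rm(ii)}.} Use \eqref{eq:comp} with $x=0$, $\varepsilon=1$ and $T=0$. For $y$ near $\bar y$, local minimality gives $\psi_a(0,\pi(y))\ge\psi_a(0,\bar y)$. Hence
\[
\psi_a(0,y)\ge\psi_a(0,\bar y)+c_1\|y-\bar y\|^2,\qquad c_1:=\tfrac12\min\{c,\kappa\}.
\]
Now use \eqref{eq:comp} with an arbitrary $\varepsilon$, and estimate $\psi_a(0,\pi(y))$ by the last inequality. We obtain \eqref{eq:growth} with $c':=\frac12\min\{c,c_1\}$, which does not depend on $\varepsilon$.
\end{proof}

\subsection{Exact Directional Subdifferentials}

We return to \eqref{eq:problem}, with $\psi=f+\delta_\Lambda\circ P$. In the next theorem, a single exceptional set serves for all multipliers and all directions.

\begin{theorem}\label{thm:main}
Let $X$ be a separable Asplund space and $Y$ a separable reflexive space. Assume {\rm(A1)} and {\rm(A2)}, and fix $\bar x$ with $\Gamma(\bar x)\ne\emptyset$. For almost every $a\in Y^*$, problem \eqref{eq:problem} at $\bar x$ has a unique solution $\bar y$, and
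\begin{equation}\label{eq:lower}
M:=M_a(\bar x,\bar y)\subset\fd V_a(\bar x).
\end{equation}
For each such $a$ for which the constraint system is metrically subregular at $\bar w:=(\bar x,\bar y)$, the following also hold.
\begin{enumerate}[\rm(i)]
\item $\fd V_a(\bar x)=\partial V_a(\bar x)=M$.
\item For every $u\in X$,
\[
\partial V_a(\bar x;u)=\{x^*\in M\mid\ip{x^*}{u}=\sigma_M(u)\}.
\]
\item If $M\ne\emptyset$, then $V_a$ has the epi-derivative $\sigma_M$ at $\bar x$, and
\[
\partial^\infty V_a(\bar x)=\{x^*\mid(x^*,0)\in\nabla P(\bar w)^*N(P(\bar w);\Lambda)\}.
\]
\item If $V_a$ is Lipschitzian near $\bar x$, then it is Clarke regular at $\bar x$, and $V_a'(\bar x;u)=\max_{x^*\in M}\ip{x^*}{u}$ for every $u\in X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $a$ outside the exceptional sets of Proposition~\ref{prop:cont}(iii) and Theorem~\ref{thm:comparison}. Suppose that $x^*\in M\setminus\fd V_a(\bar x)$. Then there are $\varepsilon>0$, $x_k\to\bar x$ and $y_k$ with
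\[
\psi_a(x_k,y_k)<V_a(\bar x)+\ip{x^*}{x_k-\bar x}-\varepsilon\|x_k-\bar x\|.
\]
By Proposition~\ref{prop:cont}(ii), $y_k\to\bar y$. In view of \eqref{eq:ML}, this contradicts \eqref{eq:growth}. So \eqref{eq:lower} holds. From now on we assume subregularity.

\emph{Proof of {\rm(i)}.} Let $x_k\to\bar x$, $V_a(x_k)\to V_a(\bar x)$ and $x_k^*\in\fd V_a(x_k)$. Choose $y_k\in S_a(x_k)$. Then $w_k:=(x_k,y_k)\to\bar w$ by Proposition~\ref{prop:cont}. Since $\psi_a(x,y)\ge V_a(x)$ with equality at $w_k$, we have $(x_k^*,a)\in\fd\psi(w_k)$. For large $k$, Proposition~\ref{prop:calculus}(ii) gives $\lambda_k\in N(P(w_k);\Lambda)$ with
\begin{equation}\label{eq:kkt}
(x_k^*,a)\in\partial f(w_k)+\nabla P(w_k)^*\lambda_k,\qquad\|\lambda_k\|\le\kappa_1(1+\|(x_k^*,a)\|).
\end{equation}
If $x_k^*\to x^*$ weak$^*$, then $\|\lambda_k\|\le R$ for some $R$. Pass to a subnet on which $\lambda_k$ converges weak$^*$. Its limit lies in $N(P(\bar w);\Lambda)$, and \eqref{eq:kkt} yields $x^*\in M$. Thus $\partial V_a(\bar x)\subset M$, which together with \eqref{eq:lower} proves (i).

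\emph{Proof of {\rm(iii)}.} If instead $\tau_kx_k^*\to x^*$ weak$^*$ with $\tau_k\downarrow0$, then $(\tau_k\lambda_k)$ is bounded. Multiplying \eqref{eq:kkt} by $\tau_k$ and passing to a subnet gives $(x^*,0)\in\nabla P(\bar w)^*N(P(\bar w);\Lambda)$. Conversely, for such an $x^*$ and any $x_0^*\in M$, we have $x_0^*+kx^*\in M\subset\fd V_a(\bar x)$ for all $k$. Hence $x^*\in\partial^\infty V_a(\bar x)$.

The lower bound in the definition of the epi-derivative follows from \eqref{eq:lower}. For the upper bound, put
\[
h(u):=\inf_{v\in Y}\big[\sigma_{A(\bar w)}(u,v)-\ip{a}{v}\big].
\]
This function is sublinear, and $h\ge\sigma_M>-\infty$. Since $A(\bar w)$ is convex and weak$^*$ closed, a functional $x^*$ satisfies $x^*\le h$ exactly when $(x^*,a)\in A(\bar w)$, that is, when $x^*\in M$. So the lower semicontinuous hull of $h$ is $\sigma_M$. Fix $t_k\downarrow0$. For all $(u',v)$, Proposition~\ref{prop:calculus}(iii) gives $u_k'\to u'$ with
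\[
\limsup_k\frac{V_a(\bar x+t_ku_k')-V_a(\bar x)}{t_k}\le\sigma_{A(\bar w)}(u',v)-\ip{a}{v}.
\]
Letting $u'\to u$ and using a diagonal argument, we obtain $u_k\to u$ for which the upper limit is at most $\sigma_M(u)$.

\emph{Proof of {\rm(ii)}.} The inclusion $\supset$ follows from \eqref{eq:lower}, (iii) and Proposition~\ref{prop:face}. For the converse, let $x^*\in\partial V_a(\bar x;u)$. Take sequences as in the proof of (i), now with $x_k=\bar x+t_ku_k$, $t_k\downarrow0$ and $u_k\to u$. We already know that $x^*\in M$.

Let $\xi\in M$ and $\varepsilon>0$, and let $C,T$ be the data of (A1) for the unit ball about $\bar w$. Apply Theorem~\ref{thm:comparison}(i) to $\xi$ and the operator $\sqrt{1+R}\,T$. With $y_k':=\pi(y_k)\to\bar y$, we get for large $k$
\[
\psi_a(w_k)\ge\psi_a(\bar x,y_k')+t_k\ip{\xi}{u_k}-\varepsilon t_k\|u_k\|+(1+R)\|T(y_k-y_k')\|^2.
\]
In particular, $\psi_a(\bar x,y_k')$ is finite. Inequality \eqref{eq:lagr} at $w_k$ gives
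\[
\psi_a(\bar x,y_k')\ge\psi_a(w_k)-t_k\ip{x_k^*}{u_k}-(1+R)\big(Ct_k^2\|u_k\|^2+\|T(y_k-y_k')\|^2\big).
\]
When the two inequalities are added, the terms containing $T$ cancel. Dividing by $t_k$ and letting $k\to\infty$ yields $\ip{x^*-\xi}{u}\ge-\varepsilon\|u\|$. As $\varepsilon$ and $\xi$ were arbitrary, $\ip{x^*}{u}=\sigma_M(u)$.

\emph{Proof of {\rm(iv)}.} Here $M=\partial V_a(\bar x)$ is nonempty, bounded, convex and weak$^*$ closed. So $M=\partial^cV_a(\bar x)$, and the claim follows from (iii).
\end{proof}

\begin{remark}\label{rem:flat}
Let $f$ be smooth. If $\lambda$ is a multiplier for $(x^*,a)$, then for all $(u,v)$,
\[
\ip{x^*}{u}=\nabla f(\bar w)(u,v)-\ip{a}{v}+\ip{\lambda}{\nabla P(\bar w)(u,v)}.
\]
Suppose that the linearized problem attains the value $\sigma_M(u)$ at some $\bar v$. Then (ii) selects exactly the multipliers orthogonal to $\nabla P(\bar w)(u,\bar v)$. This is the complementarity condition behind the directional estimates of \cite{BYsub,MY}, and it now gives an equality. Formula (ii) remains valid when no such $\bar v$ exists.

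In the setting of (iv), the theorem also yields a stability rate. Applying \eqref{eq:growth} to an $x^*$ that attains $\sigma_M(u)$ shows that $\|y_k-\bar y\|=o(\sqrt{t_k})$ for all $o(t_k)$-optimal points $y_k$ at $\bar x+t_ku_k$.
\end{remark}

\begin{remark}\label{rem:general}
Let $\dim Y<\infty$. Let $\psi$ be any lower semicontinuous function such that $\psi(\bar x,\cdot)\not\equiv\infty$ and $\psi(x,y)/\|y\|\to\infty$ as $\|y\|\to\infty$, uniformly for $x$ near $\bar x$. Put $V_a:=\inf_y\psi_a(\cdot,y)$. Parts (ii) and (iii) of Proposition~\ref{prop:cont} hold by compactness. The proof of \eqref{eq:lower} then gives, for almost every $a$,
\[
\fd V_a(\bar x)=\mathcal L_a(\bar x,\bar y);
\]
the inclusion $\subset$ is immediate, with $c_0=1$ and $T_0$ the identity. Thus every proximal multiplier is a Fr\'echet subgradient for almost every tilt, even if $\Lambda$ is an arbitrary closed set and $P$ is merely continuous.
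\end{remark}

\begin{example}[State constraints]\label{ex:pde}
Let $O\subset\R^d$, $d\le3$, be a smooth bounded domain. For $y\in Y:=L^2(O)$, let $z=\mathcal G(y)\in H_0^1(O)\cap C(\overline O)$ solve $-\Delta z+z^3=y$. The map $\mathcal G$ is continuously differentiable and bounded on bounded sets \cite[Chapter~4]{Tr}. Let $Y_{\rm ad}\subset Y$ be nonempty, closed and convex, let $z_d\in L^2(O)$, and let $\nu>0$. For $x\in X:=H^2(O)\subset C(\overline O)$, consider
\[
\min_y\ \tfrac12\|\mathcal G(y)-z_d\|_{L^2}^2+\tfrac\nu2\|y\|_{L^2}^2-\ip{a}{y}
\quad\text{s.t.}\quad y\in Y_{\rm ad},\quad\mathcal G(y)\le x\ \text{ on }\overline O.
\]
Here $P(x,y)=(y,\mathcal G(y)-x)\in L^2(O)\times C(\overline O)$. A tilt amounts to choosing the reference control $a/\nu$ in the Tikhonov term.

The operator $T:=(-\Delta)^{-1}:L^2(O)\to C(\overline O)$ is compact. The difference $\zeta:=\mathcal G(y')-\mathcal G(y)$ solves $-\Delta\zeta+b\zeta=y'-y$ with a bounded coefficient $b\ge0$. The maximum principle, applied to $\zeta-T(y'-y)$, gives $\|\zeta\|_\infty\le2\|T(y'-y)\|_\infty$. The remainder $r:=\zeta-\nabla\mathcal G(y)(y'-y)$ solves
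\[
-\Delta r+3z^2r=-(3z+\zeta)\zeta^2.
\]
Hence $\|r\|_\infty\le C\|T(y'-y)\|_\infty^2$ on bounded sets, and (A1) follows. Assumption (A2) is clear. Subregularity holds at every feasible point: project $y$ onto $Y_{\rm ad}$, and then add a constant to $x$.

So Theorem~\ref{thm:main} applies to every feasible bound $\bar x$. For almost every reference control, $\fd V_a(\bar x)=\partial V_a(\bar x)$ consists precisely of the negatives of the measure multipliers of the state constraint. No Slater condition and no assumption on the contact set is needed.
\end{example}

\subsection{Random Linear Costs}

Let $\gamma$ be a probability measure on $Y^*$ that is absolutely continuous with respect to a nondegenerate Gaussian measure. For $\dim Y<\infty$, this means any distribution with a density. Define
\[
\overline V(x):=\int_{Y^*}V_a(x)\,d\gamma(a).
\]
This is the expected recourse function of a nonconvex two-stage program with a random linear second-stage cost. We write $M_a(x):=M_a(x,y)$ when $S_a(x)=\{y\}$. The integral of a set-valued map is the set of weak$^*$ integrals of its weak$^*$ measurable selections.

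\begin{corollary}\label{cor:mean}
Assume {\rm(A1)} and {\rm(A2)}, and let $U\subset X$ be open. Suppose that the constraint system is metrically subregular at all feasible $(x,y)$ with $x\in U$. Suppose also that $a\mapsto V_a(x)$ is integrable for $x\in U$, and that $V_a$ is Lipschitzian on $U$ with an integrable constant $\ell(a)$. Then $\overline V$ is Clarke regular at every $x\in U$, and for every $u\in X$,
\begin{gather*}
\fd\overline V(x)=\partial\overline V(x)=\partial^c\overline V(x)=\int M_a(x)\,d\gamma(a),\\
\overline V{}'(x;u)=\int\sigma_{M_a(x)}(u)\,d\gamma(a),\qquad
\partial\overline V(x;u)=\{x^*\in\partial\overline V(x)\mid\ip{x^*}{u}=\overline V{}'(x;u)\}.
\end{gather*}
\end{corollary}

\begin{proof}
Fix $x\in U$. By Theorem~\ref{thm:main}, for $\gamma$-almost every $a$ the function $V_a$ is Clarke regular at $x$, with $\partial^cV_a(x)=\fd V_a(x)=M_a(x)$. Dominated convergence gives the formula for $\overline V{}'$. On a separable space, an integral of regular functions with integrable Lipschitz constants is regular, and its Clarke subdifferential is the integral of theirs \cite[Theorem~2.7.2]{Clarke}. So $\partial^c\overline V(x)=\int M_a(x)\,d\gamma(a)$. By Fatou's lemma, the integral of a selection of $\fd V_a(x)$ belongs to $\fd\overline V(x)$. This proves the first line.

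In the last formula, $\supset$ follows from Proposition~\ref{prop:face}. Conversely, let $x_k=x+t_ku_k$ with $t_k\downarrow0$ and $u_k\to u$, and let $x_k^*\in\fd\overline V(x_k)$ converge weak$^*$ to $x^*$. By the first line at $x_k$, we have $x_k^*=\int\xi_k\,d\gamma$ with $\xi_k(a)\in\fd V_a(x_k)$ almost surely. For almost every $a$, the sequence $(\xi_k(a))$ is bounded by $\ell(a)$, and its weak$^*$ subsequential limits lie in $\partial V_a(x;u)$. By Theorem~\ref{thm:main}(ii), $\ip{\xi_k(a)}{u}\to\sigma_{M_a(x)}(u)$. Dominated convergence gives $\ip{x^*}{u}=\overline V{}'(x;u)$.
\end{proof}

Thus, at every parameter, any measurable choice of a multiplier at the solution of the sampled problem gives an unbiased estimate of a Fr\'echet subgradient of $\overline V$. The averaging is not a smoothing in $x$: the kinks caused by nonunique multipliers remain.

\section{Sharpness and Comparison with Known Conditions}

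Most of our examples have the form
\begin{equation}\label{eq:model}
\min_{(p,s)\in\mathcal H\times\R}\ \phi(p)+s^2-\ip{b}{p}+\mu s\quad\text{s.t.}\quad g(x,p)\le s.
\end{equation}
Here $\mathcal H$ is a Hilbert space, $g(0,\cdot)\equiv0$, $\bar x=0$, and the tilt is $a=(b,-\mu)$ with $\mu>0$. The solutions at $\bar x$ are the points $(\bar p,0)$, where $\bar p$ minimizes $\phi_b:=\phi-\ip{b}{\cdot}$. Therefore
\begin{equation}\label{eq:test}
V_a(x)-V_a(0)\le\phi_b(p)-\phi_b(\bar p)+\mu s+s^2\quad\text{whenever }g(x,p)\le s.
\end{equation}
We use two types of constraints. In both, increasing $s$ verifies Robinson's constraint qualification.

\emph{Type I.} Here $\mathcal H=\R$, $\phi(p)=p^2$, and $\tilde g(x,p):=g(x,p)+p^2$ is convex and continuous. We take $P(x,p,s):=(x,p,s+p^2)$ and $\Lambda:=\operatorname{epi}\tilde g$. Then (A1) and (A2) hold, $\bar p=b/2$, and $M=\{\mu q\mid(q,2\bar p)\in\partial\tilde g(0,\bar p)\}$.

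\emph{Type II.} Here $X=\R$ and $g(x,p)=\max\{0,x-h(p)\}$, with $h\ge0$ of class $C^1$. We take $P(x,p,s):=(-s,\,x-h(p)-s)$ and $\Lambda:=\R^2_-$. If $h(\bar p)=0$, then $\nabla h(\bar p)=0$ and $M=[0,\mu]$.

For instance, take Type II with $\mathcal H=\R$, $\phi(p)=h(p)=p^2$, $b=0$ and $\mu>1$. Then \eqref{eq:test} gives $V_a(x)-V_a(0)\le x$ for $x>0$, so $\mu\in M\setminus\fd V_a(0)$. This is the classical phenomenon of \cite{GT}, and it shows that exceptional tilts do occur.

\subsection{Necessity of the Hypotheses}

\begin{theorem}\label{thm:sharp}
In each of the following settings there is a problem \eqref{eq:problem}, satisfying {\rm(A2)} and Robinson's constraint qualification, for which \eqref{eq:lower} fails on the stated set of tilts.
\begin{enumerate}[\rm(i)]
\item $X$ is any separable Banach space that is not Asplund, $Y=\R^2$, and $f,P$ are quadratic and satisfy {\rm(A1)}. The set is an open half-plane.
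\item $X=\R$, $Y=\ell^2\times\R$, $\Lambda=\R^2_-$, and $f,P$ have Lipschitzian derivatives, so that {\rm(A1)} holds except for the compactness of $T$. The set is an open half-space.
\item $X=\R$, $Y=\R^2$, $\Lambda=\R^2_-$, $f$ is quadratic, and $P\in C^{1,\alpha}$ for every $\alpha<1$. The set has positive Lebesgue measure.
\end{enumerate}
In particular, Theorem~\ref{thm:main} is valid for a separable Banach space $X$ if and only if $X$ is Asplund.
\end{theorem}

\begin{proof}
(i) Since $X^*$ is not separable, Stegall's theorem \cite{Steg} provides a weak$^*$ compact subset $\Delta$ of the unit sphere of $X^*$, nonempty relatively clopen sets $\Delta_{n,i}\subset\Delta$, and vectors $x_{n,i}\in X$, for $n\ge0$ and $0\le i<2^n$, with the following properties. We have $\Delta_{0,0}=\Delta$, each $\Delta_{n,i}$ is the disjoint union of $\Delta_{n+1,2i}$ and $\Delta_{n+1,2i+1}$, and
\[
\|x_{n,i}\|\le\tfrac54,\qquad|\ip{q}{x_{n,i}}-\mathbf 1_{\Delta_{n,i}}(q)|\le\tfrac14\quad(q\in\Delta).
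\]
Define $\tau:\Delta\to[0,1]$ by requiring $\tau(\Delta_{n,i})\subset[i2^{-n},(i+1)2^{-n}]$ for all $n,i$. By compactness, $\tau$ is onto. Consider the Type I problem with
\[
g(x,p):=\sup_{q\in\Delta,\ j\in\mathbb Z}\big[\ip{q}{x}-(p-\tau(q)-j)^2\big].
\]
Given $b$, choose $q\in\Delta$ with $\bar p-\tau(q)\in\mathbb Z$. Then $\mu q\in M$.

For $n\ge2$, take $i$ with $q\in\Delta_{n,i}$, and put $x:=4^{-n}x_{n,i}$ and $p:=\bar p+2^{1-n}$. If $q'\in\Delta_{n,i}$, then $\ip{q'}{x}\le\frac54\,4^{-n}$ and $\dist(p-\tau(q'),\mathbb Z)\ge2^{-n}$. If $q'\notin\Delta_{n,i}$, then $\ip{q'}{x}\le\frac14\,4^{-n}$. Hence $g(x,p)\le s:=\frac14\,4^{-n}$. Since $\ip{q}{x}\ge\frac34\,4^{-n}$, inequality \eqref{eq:test} gives
\[
V_a(x)-V_a(0)-\ip{\mu q}{x}\le(4-\mu/2)\,4^{-n}+16^{-n}.
\]
Thus $\mu q\notin\fd V_a(0)$ whenever $\mu>8$.

(ii) The construction is in the spirit of Kupka's counterexample to Sard's theorem \cite{Kupka}. Let $\theta\ge0$ be smooth and $1$-periodic, with $\theta=0$ on $[-\frac14,\frac14]$ and $\theta(\frac12)=1$. On $\mathcal H=\ell^2$ consider the Type II problem with
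\[
\phi(p):=\|p\|^2+\sum_{j\ge1}4^{-j}\sin^2(2^j\pi p_j),\qquad h(p):=\sum_{j\ge1}4^{-j}\theta(2^jp_j).
\]
Both functions have Lipschitzian gradients. With $t_j:=2^jp_j$ and $r_j:=2^{j-1}b_j$,
\[
\phi_b(p)=\sum_{j\ge1}4^{-j}\big[(t_j-r_j)^2+\sin^2(\pi t_j)\big]-\tfrac14\|b\|^2.
\]
The brackets can be minimized separately. Each minimum is at most $\frac14$, as one sees by taking an integer nearest to $r_j$. So minimizers $\bar p\in\ell^2$ exist, and each satisfies $\sin^2(\pi t_j)\le\frac14$ for all $j$. Thus $\dist(t_j,\mathbb Z)\le\frac16$, which gives $h(\bar p)=0$ and $M=[0,\mu]$.

Now change only the $j$th coordinate of $\bar p$, moving $t_j$ to a point of $\frac12+\mathbb Z$ nearest to $r_j$. The new point $p$ has $h(p)=4^{-j}$ and $\phi_b(p)-\phi_b(\bar p)\le\frac54\,4^{-j}$. By \eqref{eq:test} with $s=0$,
\[
V_a(4^{-j})-V_a(0)\le\tfrac54\,4^{-j}.
\]
Hence $\mu\notin\fd V_a(0)$ for every $b\in\ell^2$ and every $\mu>\frac54$.

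(iii) Let $\theta\ge0$ be smooth, even and supported in $[-1,1]$, with $\theta(0)=1$. On $\mathcal H=\R$ consider the Type II problem with $\phi(p)=p^2$ and
\[
h(p):=\sum_{j\ge2}j\,4^{-j}\,\theta\big(2j^2\dist(2^jp,\mathbb Z)\big).
\]
The $j$th term is smooth, with first derivative $O(j^32^{-j})$ and second derivative $O(j^5)$. Its $C^{1,\alpha}$ norm is therefore $O(j^52^{-j(1-\alpha)})$, and $h\in C^{1,\alpha}$ for all $\alpha<1$. The support of the $j$th term meets $[0,1]$ in measure at most $j^{-2}$. Since $\sum_{j\ge2}j^{-2}<1$, the zero set of $h$ has positive measure.

Let $\bar p=b/2$ lie in this zero set. A point $p\in2^{-j}\mathbb Z$ nearest to $\bar p$ has $h(p)\ge j4^{-j}$. By \eqref{eq:test}, $V_a(j4^{-j})-V_a(0)\le4^{-j}$. So $\mu\in M\setminus\fd V_a(0)$ for every $\mu>0$.
\end{proof}

\subsection{Comparison with Flatness and Second-Order Sufficiency}

The next two problems satisfy all the hypotheses of Theorem~\ref{thm:main}.

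\begin{example}\label{ex:flat}
Let $X=\R$, $Y=\ell^2$ and $f(x,y)=\|y\|^2$. Let $P$ be the identity and $\Lambda:=\{(x,y)\mid y_j\le x\text{ for all }j\}$. Suppose that $a\in\ell^1$ has infinitely many positive coordinates. This holds almost surely if the $a_j$ are independent centered Gaussians with variances $4^{-j}$.

At $\bar x=0$ we have $\bar y_j=\min\{a_j/2,0\}$ and $V_a'(0;1)=-\sum_ja_j^+$. Let $y^k\in\Gamma(t_k)$ and $(y^k-\bar y)/t_k\to v$ in $\ell^2$. Then $v_j\le1$ whenever $a_j>0$, and $v_j\to0$ as $j\to\infty$. The difference quotients of the tilted objective therefore converge to
\[
-\sum_ja_j^+v_j>-\sum_ja_j^+=V_a'(0;1).
\]
So the points $y^k$ are not $o(t_k)$-optimal. The directional $V$-flatness condition of \cite{MY} fails almost surely.
\end{example}

\begin{example}\label{ex:rough}
Let $\vartheta(t):=\sum_{j\ge0}10^{-j}\dist(100^jt,\mathbb Z)$. This Takagi-type function is bounded and $\frac12$-H\"older continuous, with some constant $L$. Let $r=\frac12\,100^{-j}$. At two consecutive points of $r\mathbb Z$, the values of $\vartheta$ differ by at least $(\frac12-\frac1{18})10^{-j}$. Hence for every $\bar p$ there is $p$ with
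\begin{equation}\label{eq:osc}
|p-\bar p|\le r,\qquad|\vartheta(p)-\vartheta(\bar p)|\ge\sqrt r/4.
\end{equation}
Consider the Type I problem with $X=\R$ and $g(x,p):=|x|+\sup_{t\in\R}[x\vartheta(t)-(p-t)^2]$. Its data are quadratic, and $\Lambda$ is a closed convex subset of $\R^3$. We have
\begin{equation}\label{eq:two}
|x|+x\vartheta(\bar p)-(p-\bar p)^2\le g(x,p)\le|x|+x\vartheta(p)+(L|x|)^{4/3}.
\end{equation}
It follows that $M=\mu[\vartheta(\bar p)-1,\vartheta(\bar p)+1]$.

Fix $\delta>0$ with $(L\delta)^{4/3}\le\delta/8$. Take $p$ as in \eqref{eq:osc} and $x=\pm\delta r^{3/2}$, with the sign chosen so that $x(\vartheta(p)-\vartheta(\bar p))\le-\delta r^2/4$. By \eqref{eq:two}, and \eqref{eq:test} with $s=g(x,p)$,
\[
V_a(x)-V_a(0)-\sigma_M(x)\le(1-\mu\delta/8)\,r^2+O(r^3).
\]
For $\mu>8/\delta$, the right side is negative and of order $|x|^{4/3}$ as $r\to0$. So no estimate
\begin{equation}\label{eq:prox}
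V_a(x)\ge V_a(0)+\sigma_M(x)-Cx^2
\end{equation}
holds near $0$.

A selection of $S_a$ that is upper Lipschitzian at $0$ would imply \eqref{eq:prox}, by the first inequality in \eqref{eq:two}. Strong variational sufficiency would make $V_a+Cx^2$ convex near $0$ for some $C$ \cite[Theorem~1.1]{BR}, and this also implies \eqref{eq:prox} whenever \eqref{eq:lower} holds. Thus both conditions fail for almost every tilt with $\mu>8/\delta$, while all the formulas of Theorem~\ref{thm:main} hold.
\end{example}

The estimates of \cite{BYsub,MY} and the exact formulas of \cite{MNY,HLM,BR} concern a prescribed objective. Theorem~\ref{thm:main} does not decide whether a particular tilt is exceptional, and the exceptional set depends on $\bar x$. For the singular subdifferential, we have obtained only the nondirectional formula. Within these limits, the theorem shows that under (A1), (A2) and metric subregularity, the gap between the multiplier set and the subdifferential of the value function occurs only for a negligible set of objectives.

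\end{document}
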